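\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Generic Geometry of Critical Sets and Classification of Saddles for Two-layer Neural Networks of Every Width}}
\author{Claude}
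\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhang and Luo organized the critical points of a two-layer network into branches of the form $\R^N\times\cM^l$. Here $\cM$ is an analytic set attached to a critical point of a narrower network. We determine the structure of these branches for generic data. For the exponential, tanh and logistic activations, and for every sample size and input dimension, only finitely many output functions occur at critical points of positive loss, over all widths together. For each of them, the singular points of $\cM$ are nondegenerate and lie at the function's own neurons. We deduce an exact description of the critical set, the index and nullity of the Hessian at each of its points, and the type of each point. The main tool is Ax's theorem on functional transcendence. For a broad class of other analytic activations, the same geometry holds when the sample size exceeds $(d+1)(r+1)$, where $d$ is the input dimension and $r$ the minimal width of the function.
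\end{abstract}

\section{Introduction}

The loss of a neural network is not convex, and its critical points govern where training slows down or stops. They are difficult to describe because many of them are degenerate for every data set. A neuron can be duplicated or switched off without changing the output, so critical points come in large families \cite{FA,EP,Simsek}.

Zhang, Zhang and Luo \cite{ZZL} studied these families for two-layer networks. Their main theorem says that the critical points lying over a given critical point of a narrower network form finitely many branches $\R^N\times\cM^l$, where $\cM$ is an analytic set. They also proved that the branches with $l>0$ consist of saddles. Several questions remain open in their description. The narrower critical points might form continua, and the dimension of their set enters the dimension bound of \cite{ZZL} as an unknown. The singularities of $\cM$ are uncontrolled, although each one supports further critical points. It is also undecided which saddles are strict, and which branches occur for generic data.

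We address these questions for generic data. For the exponential, tanh and logistic activations we assume no relation between the sample size $n$, the input dimension $d$ and the width $m$. Our contributions are the following.
\begin{itemize}
\item[(a)] Over all widths, finitely many functions are represented by critical points of positive loss. For each of them we find all singular points of $\cM$ and the whole critical set representing it (Theorem \ref{thm:geometry}).
\item[(b)] We compute the index and nullity of the Hessian at every critical point of positive loss. This decides whether the point is a local minimum, a strict saddle or a non-strict saddle (Theorem \ref{thm:hessian}).
\item[(c)] All these functions have minimal width at most $n-1$. For $d\ge2$, every minimal width up to $n-O(\sqrt n+d)$ occurs on an open set of data (Proposition \ref{prop:exist}).
\end{itemize}
The main theorem of \cite{ZZL} is stated for arbitrary data and analytic non-polynomial activations. Our stronger conclusions require generic data, as an example in Section \ref{sec:illus} shows. For activations other than the three above, we prove them only for the class of Definition \ref{def:adm}, under a bound on the minimal width, and without the finiteness statement.

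\section{Related Works}

\textbf{Geometry of critical sets.} Fukumizu and Amari \cite{FA} found the critical lines created by splitting a neuron. The construction was developed in \cite{EP,Simsek}, and the branches containing neurons with zero output weight were described in \cite{ZZL}, which is our starting point. These works begin with a given critical point of a narrower network. We show in addition that, for generic data, critical points of minimal width are nondegenerate. Critical points of zero loss behave differently \cite{Cooper} and are not considered here.

\medskip\noindent
\textbf{Analysis of saddles.} The matrix $B$ below goes back to \cite{FA}. Up to a scalar it is the splitting matrix of \cite{Wu} and the inner Hessian of Ding, Li and Sun \cite{DLS}. The latter authors classify all points obtained by splitting a neuron of a local minimum when this matrix is definite or indefinite. They obtain partial results when it is semidefinite and singular. We prove that, for generic data, it is invertible at every neuron with nonzero output weight. The sequel \cite{ZZL2} to \cite{ZZL} raises the concern that its sample-dependent saddles may have no negative Hessian eigenvalue. In our setting they always have one.

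\medskip\noindent
\textbf{Generic data.} The closest genericity result is due to Sontag \cite{Sontag}. He proved that finitely many functions give critical points of a sigmoidal network with generic data, for a fixed architecture with more samples than parameters; see also \cite{FM}. Morse properties of regularized losses are studied in \cite{BCL}. Our argument for large samples is a dimension count in Sontag's style. That count fails when parameters outnumber samples, and there we use Ax's theorem \cite{Ax}. The use of this theorem to control intersections of excess dimension is familiar from model theory \cite{Kirby}. One step of our proof is modeled on the general translates of Kleiman \cite{Kleiman}, and the word ``nodal'' is borrowed from the analogous theorem of Zariski on plane curves \cite{Zariski}.

\section{Main Results}

\subsection{Preliminaries}

We use the model and loss of \cite{ZZL}:
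\[
g_m(\theta,x)=\sum_{k=1}^m a_k\sigma(w_k^\T x),\qquad
R_m(\theta)=\sum_{i=1}^n\big(g_m(\theta,x_i)-y_i\big)^2,
\]
where $\theta=(a_k,w_k)_{k=1}^m\in\R^{(d+1)m}$. The data are the matrix $X\in\R^{n\times d}$ with rows $x_i^\T$ and the vector $y\in\R^n$. ``Almost every'' refers to Lebesgue measure. Functions of one variable act on vectors entrywise.

A neuron is \emph{active} if $a_k\ne0$. A \emph{critical function} is the output function $f$ of a critical point of some $R_m$ with positive loss. Its \emph{residual} is $e=(f(x_i)-y_i)_i\neq0$. Its \emph{minimal width} is the least number of neurons that represent it, which is $0$ for $f=0$. We write $\cC_f(m)$ for the set of critical points of $R_m$ representing $f$.

Put $\Phi(w)=\sigma(Xw)\in\R^n$, with Jacobian $\Phi'(w)\in\R^{n\times d}$. To a pair $(X,e)$ with $e\ne0$ we attach
\[
\phi(w)=e^\T\Phi(w),\quad B(w)=\nabla^2\phi(w),\quad
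\cM=\{\phi=0\},\quad \cS=\{\phi=0,\ \nabla\phi=0\}.
\]
We call $\cS$ the set of \emph{singular points} of $\cM$. If $\theta$ has residual $e$, then $\partial_{a_k}R_m=2\phi(w_k)$ and $\nabla_{w_k}R_m=2a_k\nabla\phi(w_k)$. Hence
\begin{equation}\label{eq:crit}
\theta\text{ is critical}\iff w_k\in\cM\text{ for all }k,\text{ and }w_k\in\cS\text{ for all active }k.
\end{equation}

\begin{defn}[activations]\label{def:adm}
An analytic function $\sigma:\R\to\R$ is admissible if $\sigma'(0)\neq0$, its odd part is not a polynomial, and its even part is either not a polynomial (type A) or a constant $b$ (type S). The classical activations are $\exp$, $\tanh$ and the logistic function $1/(1+\exp(-z))$.
\end{defn}

We always assume that $\sigma$ is admissible. The classical activations are admissible, as are $\operatorname{erf}$, $\arctan$ and $\sin$. So are all but countably many translates of any analytic non-polynomial function, because each of its derivatives has countably many zeros. Two weights $w,w'$ are \emph{equivalent} if $w=w'$, or if $\sigma$ has type S and $w=-w'$.

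The \emph{index} $\ind$ of a quadratic form is its number of negative eigenvalues. A \emph{saddle} is a critical point that is not a local extremum. It is \emph{strict} if its Hessian has eigenvalues of both signs.

\subsection{Illustration of Main Results}\label{sec:illus}

We compare two data sets with $\sigma=\exp$, $d=2$ and $n=4$, and write $w=(s,t)$.

First take the inputs $(0,0),(1,0),(0,1),(1,1)$ and $y=(1,3,3,1)$. The function $f=2$, given by one neuron with input weight $0$, is critical, and
\[
\phi(s,t)=(\exp s-1)(\exp t-1).
\]
Thus $\cM$ is the union of the two axes, and $\cS=\{0\}$. A point of $\cC_f(m)$ consists of copies of the given neuron and of inactive neurons on the axes. If $l_2$ inactive neurons sit at the origin, Theorem \ref{thm:hessian} gives Hessian index $m-1-l_2$. So for $m\ge2$ all points of $\cC_f(m)$ are strict saddles, except for $m$ points that are non-strict saddles.

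Next take the example of \cite[Section 3.2]{ZZL}, with inputs $(1,0),(0,1),(1,1),(1,-1)$ and $y=(1,1,0,0)$. The neuron $(1,w')$ with $w'=(-\log3,0)$ is critical, and
\[
\phi(s,t)=\tfrac23\exp(s)(\cosh t-1).
\]
Now $\cS$ is the whole line $t=0$. By \eqref{eq:crit}, the point $(1,w',a,w,-a,w)$ is critical for every $a\in\R$ and every $w$ on this line. It represents the same function, although in general it is not made of copies and inactive neurons. The reduction map of \cite{ZZL} sends it to a different narrower point. To pass from the fibers of that map to the full set $\cC_f(m)$, one therefore has to control $\cS$.

Our results say that the first example is the typical one.

\begin{thm}[generic branch geometry, informal]
For a classical activation and almost every data set, there are finitely many critical functions. If $f$ is one of them, with minimal width $r$, then $\cM$ is smooth apart from nondegenerate singular points at neurons of $f$. For every $m\ge r$, the set $\cC_f(m)$ is a finite union of branches $\R^{m-r-l}\times\cM^l$.
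\end{thm}

\begin{thm}[classification of critical points, informal]
For such data, the loss is Morse--Bott at a critical point of positive loss unless an inactive neuron lies in $\cS$. At a non-strict saddle there is an inactive neuron, and all inactive neurons lie in $\cS$.
\end{thm}

The guiding principle is that each singular point of $\cM$ should impose one condition on $e$. The difficulty is that $\cS$ may have nearly $n$ points, whose $(d+1)|\cS|$ linear equations on $e$ are then highly dependent. Ax's theorem lets us treat the quantities $\exp(w^\T x_i)$ as independent variables, except for rational linear relations among the exponents. Most of the proof is devoted to these relations.

\section{Regular Pairs and Nodal Functions}

We now isolate the property from which the geometry follows, and state that it is generic.

Given $(X,e)$, set $\beta=1$ if $\sigma$ has type S with $b\ne0$ and $\one^\T e=0$. Otherwise set $\beta=0$. This accounts for the identity $\sigma(z)+\sigma(-z)=2b$, which lets two logistic neurons produce a constant. For $\exp$ and $\tanh$ we always have $\beta=0$. Let
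\[
E=\operatorname{span}\big(\Phi(\cS)\cup\{\beta\one\}\big)\subseteq e^\perp .
\]
In type S, if both $w$ and $-w$ lie in $\cS$, then $2b\,\one^\T e=\phi(w)+\phi(-w)=0$, so $b=0$ or $\beta=1$. Thus $E$ is spanned by $\beta\one$ and one vector $\Phi(w)$ for each equivalence class in $\cS$.

\begin{defn}[regular pair]
The pair $(X,e)$ is regular if $\cS$ is finite, $B$ is invertible on $\cS$, and $\dim E=p+\beta$, where $p$ is the number of equivalence classes in $\cS$.
\end{defn}

Suppose that $(X,e)$ is regular, and let $v_1,\dots,v_p\in\cS$ represent the classes. By \eqref{eq:crit}, the output function of a critical point with residual $e$ has the form
\begin{equation}\label{eq:f}
f(x)=\sum_{j=1}^p\alpha_j\sigma(v_j^\T x)+c,\qquad\text{where}\qquad
y+e=\sum_{j=1}^p\alpha_j\Phi(v_j)+c\one,
\end{equation}
and $c=0$ if $\beta=0$. The second equation determines $\alpha$ and $c$, so $e$ determines $f$. Put
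\[
H(w)=\Phi'(w)B(w)^{-1}\Phi'(w)^\T,\qquad G=I_n+\sum_{j=1}^p\alpha_jH(v_j).
\]
In type S we have $H(-w)=-H(w)$, so $G$ does not depend on the representatives.

\begin{defn}[nodal function]
A critical function $f$ with residual $e$ is nodal if $(X,e)$ is regular, all $\alpha_j$ are nonzero, the minimal width of $f$ is $\dim E$, and the quadratic form $G$ is nondegenerate on $E^\perp$. We write $\kappa_f$ for the index of $G$ on $E^\perp$.
\end{defn}

The next proposition is the technical core of the paper.

\begin{prop}[no excess singularities]\label{prop:core}
Let $\sigma=\exp$, or $\sigma=b+\tanh$ with $b\in\R$. Let $Y$ be a connected analytic submanifold of $\R^{n\times d}\times(\R\setminus\{0\})^n$ on which $\beta$ is constant, and whose projection to $\R^{n\times d}$ has nonempty interior. Let $v_1,\dots,v_p:Y\to\R^d$, $p\ge1$, be analytic maps whose values at each $(X,e)\in Y$ are pairwise inequivalent points of $\cS$. Suppose that $\Phi(v_1),\dots,\Phi(v_p),\beta\one$ have rank $\rho$ throughout $Y$, and that
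\[
\dim Y\ge nd+n-\rho .
\]
Then $\rho=p+\beta$, and no $\det B(v_j)$ vanishes identically on $Y$.
\end{prop}
\begin{proof}
See Appendix \ref{app:core}.
\end{proof}

\begin{thm}[generic nodality]\label{thm:nodal}
Let $n,d\ge1$.
\begin{itemize}
\item[(a)] (every width) For a classical activation there is an open set of data, of full measure, on which every critical function is nodal. On this set the number of critical functions is bounded by a constant depending only on $n$ and $d$.
\item[(b)] (other activations) For an admissible activation and almost every data set, every critical function whose minimal width $r$ satisfies $(d+1)(r+1)<n$ is nodal.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:nodal}.
\end{proof}

\section{Geometry and Hessian Structure of Critical Sets}

Theorem \ref{thm:nodal} turns the following statements about nodal functions into statements about generic data. For a classical activation they cover every critical point of positive loss at every width.

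\subsection{Geometry of Critical Sets}

\begin{defn}[branches]
Let $f$ be nodal. Choose $A\subseteq\{1,\dots,m\}$ and a map $\pi:A\to\cS$ such that the vectors $\Phi(\pi(k))$ span $E$. The branch $\cB_{A,\pi}$ is the set of parameters satisfying
\[
w_k=\pi(k)\ \ (k\in A),\qquad \sum_{k\in A}a_k\Phi(w_k)=y+e,\qquad a_k=0,\ w_k\in\cM\ \ (k\notin A).
\]
\end{defn}

\begin{thm}[generic branch geometry]\label{thm:geometry}
Let $f$ be nodal, with minimal width $r$, and let $m\ge r$. Then $r\le n-1$, and the following hold.
\begin{itemize}
\item[(a)] (singularities) Every representation of $f$ contains an input weight from each equivalence class of $\cS$. Near $v\in\cS$, a change of coordinates takes $\cM$ to the nondegenerate cone $\{u:u^\T B(v)u=0\}$. At its other points $\cM$ is a smooth hypersurface. If $\phi$ changes sign then $\dim\cM=d-1$, and otherwise $\cM=\cS$.
\item[(b)] (exact covering) $\cC_f(m)$ is the union of the finitely many branches $\cB_{A,\pi}$. Each is isometric to $\R^{m-r-l}\times\cM^l$, where $l=m-|A|$. If $r\geq 1$, then
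\[
\dim\cC_f(m)=(m-r)\max\{1,\dim\cM\}.
\]
\item[(c)] (separation) For the activations and data of Theorem \ref{thm:nodal}(a), $\cC_f(m)$ is open and closed in the set of critical points of positive loss. In particular, no path of critical points joins two different critical functions.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:geometry}.
\end{proof}

The bound $r\le n-1$ is asymptotically sharp for each fixed $d\geq2$.

\begin{prop}[nonempty branches]\label{prop:exist}
Let $\sigma$ be classical, and let $d\ge2$ and $q\geq1$ be integers with $n\ge(q+1)^2+2d-3$. For each $1\le r\le q^2$ there is a nonempty open set of data having a nodal critical function of minimal width $r$.
\end{prop}
\begin{proof}
See Appendix \ref{app:exist}.
\end{proof}

The minimal networks in this proposition can have about $(d+1)n$ parameters. So Theorem \ref{thm:nodal}(a) concerns critical points that do occur well outside the range of part (b).

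\subsection{Saddles and Local Minima}

We say that $R_m$ is \emph{Morse--Bott at} $\theta$ if its critical set is a manifold near $\theta$ whose tangent space at $\theta$ is the kernel of the Hessian.

\begin{thm}[classification of critical points]\label{thm:hessian}
Let $f$ be nodal, with minimal width $r$, and let $\theta\in\cC_f(m)$. Let $l_1$ and $l_2$ be the numbers of inactive neurons of $\theta$ with input weight in $\cM\setminus\cS$ and in $\cS$, respectively. Then
\begin{align}
\ind\nabla^2R_m(\theta)&=l_1+\sum_{k\ \mathrm{active}}\ind\big(a_kB(w_k)\big)-\kappa_f,\label{eq:index}\\
\dim\ker\nabla^2R_m(\theta)&=(m-r-l_1)+(d-1)l_1+d\,l_2.\label{eq:null}
\end{align}
If $l_2=0$, then $R_m$ is Morse--Bott at $\theta$. Exactly one of the following cases occurs.
\begin{itemize}
\item[(a)] The index is positive, and $\theta$ is a strict saddle. This is always so if $l_1>0$.
\item[(b)] The index is zero, $l_2=0$, and $\theta$ is a local minimum.
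\item[(c)] The index is zero, $l_2>0$, and $\theta$ is a non-strict saddle.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix \ref{app:hessian}.
\end{proof}

\begin{remark}
For $m=r$ the nullity \eqref{eq:null} is zero. Thus, for a classical activation and generic data, a critical point of positive loss is nondegenerate whenever its output function cannot be represented by a narrower network. This holds even when there are more parameters than samples, in which case every point of zero loss is degenerate.
\end{remark}

\section{Conclusion}

For the three classical activations and generic data, the critical sets of positive loss at all widths are generated by one finite list of functions. Each function contributes explicit branches, and the type of each point is given by \eqref{eq:index} and the positions of the inactive neurons. Our proof for unrestricted width uses that $\sigma$ is a rational function of an exponential, and that the model, like that of \cite{ZZL}, has no biases. We do not know whether the bound in Theorem \ref{thm:nodal}(b) can be removed. Networks with biases remain open, as do activations with polynomial odd part, such as softplus and GELU.

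\appendix
\section{Appendix}

\subsection{Cited Results and Preparatory Lemmas}

We write $\td$ for transcendence degree, taken over $\R$ unless a base field is shown.

\medskip\noindent
\textbf{Ax's theorem} \cite[Theorem 3]{Ax}. \emph{Let $z_1,\dots,z_N$ be real analytic functions on a ball, linearly independent over $\Q$ modulo constants. Let $\delta$ be the generic rank of their Jacobian matrix. Then $\td\R(z_1,\dots,z_N,\exp z_1,\dots,\exp z_N)\ge N+\delta$.}

\medskip\noindent
\textbf{O-minimality} \cite{vdD,vdDM}. ``Definable'' refers to the o-minimal structure $\R_{\mathrm{an},\exp}$. It defines $\exp$ and the restrictions of analytic functions to compact boxes. We use the following facts.
\begin{itemize}
\item A definable family of nonempty sets has a definable selection.
\item A definable set splits into finitely many analytic cells, on each of which finitely many given definable maps are analytic. Cells are connected analytic manifolds. The projection of a cell to an initial block of coordinates is a cell, and its fibers have constant dimension.
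\item Dimension obeys the fiber formula and does not increase under definable maps. A definable set is null exactly when it has less than full dimension, and its closure is then null.
\item The discrete members of a definable family of sets are finite, of uniformly bounded size.
\end{itemize}

The first lemma extends the Taylor series argument of \cite{Simsek,ZZL} to derivatives of neurons. For $\tanh$, a more general statement is in \cite{Bioli}.

\begin{lemma}\label{lem:indep}
Let $v_1,\dots,v_q$ be nonzero and pairwise inequivalent. Let $P_{j\nu}$ be homogeneous polynomials of degree $\nu\in\{0,1,2\}$. If $\sum_{j,\nu}P_{j\nu}(x)\sigma^{(\nu)}(v_j^\T x)$ is a polynomial, then every $P_{j\nu}$ is zero.
\end{lemma}
\begin{proof}
Write $\sigma(z)=\sum_s c_sz^s$ near $0$. Fix $x$ such that the numbers $z_j=v_j^\T x$ are nonzero, and $|z_j|=|z_k|$ only if $v_j=\pm v_k$. Such $x$ are dense. Comparing homogeneous parts gives $\sum_jp_j(s)z_j^s=0$ for all large $s$ with $c_s\neq0$, where
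\[
p_j(s)=P_{j0}+P_{j1}(x)z_j^{-1}s+P_{j2}(x)z_j^{-2}s(s-1).
\]
Suppose that some $p_j$ is nonzero, and choose such a $j$ with $|z_j|$ maximal. If this $j$ is unique, then $p_j(s)\to0$ along an infinite sequence of integers, which is impossible. Otherwise $\sigma$ has type A, and there is one other such index $k$, with $z_k=-z_j$. Then $p_j(s)+(-1)^sp_k(s)\to0$ along infinitely many even and infinitely many odd integers. This gives $p_j\pm p_k=0$, again a contradiction. So all $P_{j\nu}$ vanish on a dense set.
\end{proof}

\begin{lemma}\label{lem:poles}
Let $K$ be an infinite field and $n>d$. Let $C_1,\dots,C_g\in K^{d\times n}$ have rank $d$ and pairwise distinct kernels, and let $A_1,\dots,A_g\in K^{d\times n}$. Suppose that
\[
\sum_{J=1}^g\tr\big(A_JU(C_JU)^{-1}\big)=0
\]
for every $U\in K^{n\times d}$ for which the inverses exist. Then $A_J$ vanishes on $\ker C_J$ for each $J$.
\end{lemma}
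\begin{proof}
We treat $J=1$. Multiplying by $\prod_J\det(C_JU)$ gives a polynomial identity, valid for all $U$. Let $\chi\in\ker C_1$ lie in no other kernel, and substitute $U=[\chi,U']$ with $U'\in K^{n\times(d-1)}$. Since $\det(C_1U)=0$, only the first term survives. By Cramer's rule it reads
\[
\det[A_1\chi,\,C_1U']\prod_{J\neq1}\det[C_J\chi,\,C_JU']=0 .
\]
Each factor with $J\neq1$ is a nonzero polynomial in $U'$, because $C_J\chi\ne0$ and $C_J$ is onto. Hence the first factor vanishes for all $U'$. As $C_1$ is onto, $A_1\chi=0$. The other kernels meet $\ker C_1$ in proper subspaces, so the vectors $\chi$ considered span $\ker C_1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:core}}\label{app:core}

Replace $Y$ by a coordinate ball on which the projection to $\R^{n\times d}$ is a submersion. Let $K$ be the fraction field of the ring of real analytic functions on $Y$. Linear algebra is over $K$ unless stated otherwise. The entries of $X$ are algebraically independent over $\R$. Put
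\[
z_j=Xv_j\in K^n,\qquad t_j=\exp(z_j),\qquad \xi=\diag(e)X,
\]
and write $z_{ij}$ and $t_{ij}$ for the $i$-th entries. Let $S$ be the matrix with rows $\sigma(z_1),\dots,\sigma(z_p)$, together with $\one$ if $\beta=1$. It has rank $\rho$, and
\begin{equation}\label{eq:basic}
Se=0,\qquad \xi^\T\sigma'(z_j)=0\quad(1\le j\le p).
\end{equation}
The nonzero vector $\diag(e)\sigma'(z_1)$ is orthogonal to the columns of $X$, so $n\ge d+1$. For $\sigma=\exp$ it is also orthogonal to $\one$, so $n\ge d+2$ in that case. Define
\[
F_0=\R(\xi,t_1,\dots,t_p),\qquad F_1=F_0(e).
\]
The entries of $\sigma(z_j)$, $\sigma'(z_j)$ and $\sigma''(z_j)$ lie in $F_0$, and those of $X$ lie in $F_1$.

\medskip\noindent
\emph{Step 1: a chain of inequalities.} Let $\mathcal Q$ be the space of $q=(q_j)_j\in(\Q^n)^p$ for which $\sum_jq_j^\T z_j$ is constant. Put
\[
L=\Big\{\zeta\in(K^n)^p:\sum_jq_j^\T\zeta_j=0\text{ for all }q\in\mathcal Q\Big\},\qquad N=\dim L .
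\]
Then $N$ is the dimension of the $\Q$-span of the $z_{ij}$ modulo constants. For $U\in K^{n\times d}$ let
\[
L(U)=\{u\in(K^d)^p:(Uu_j)_j\in L\},\qquad \ell=\dim L(X).
\]
The space $L(U)$ is the kernel of a matrix whose entries are linear forms in $U$ with rational coefficients. A minor of this matrix that vanishes at $X$ vanishes identically. Therefore $\dim L(U)\ge\ell$ for every $U$.

Let $\delta$ be the rank of the differentials $dz_{ij}$. Ax's theorem gives $\td\R(z,t)\ge N+\delta$. Among the entries of $(X,e)$ we can choose $\dim Y-\delta$ whose differentials are independent modulo the $dz_{ij}$. These entries are algebraically independent over $\R(z,t)$. Indeed, the differential of an element algebraic over a subfield lies in the span of the differentials of that subfield. Hence $\td F_1(v)\ge N+\dim Y$.

The tuple $v$ satisfies the equations $\sum_jq_j^\T Xv_j=\mathrm{const}$ for $q\in\mathcal Q$. They define an affine space of dimension $\ell$ over $F_1$, so $\td(F_1(v)/F_1)\le\ell$. The equation $Se=0$ is defined over $F_0$. We obtain
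\begin{equation}\label{eq:chain1}
N+nd+n-\rho\le \td F_0+\td(F_1/F_0)+\ell,\qquad \td(F_1/F_0)\le n-\rho .
\end{equation}

Let $\cT$ be the $K$-space of $\R$-derivations $D:F_0\to K$. Its dimension is $\td F_0$. We identify $D$ with the pair $(\zeta,\eta)$ given by $\zeta_{ij}=Dt_{ij}/t_{ij}$ and $\eta=D\xi$. Since $\sigma$ is a rational function of $\exp$, we have $D\sigma^{(\nu)}(z_{ij})=\sigma^{(\nu+1)}(z_{ij})\zeta_{ij}$. For integral $q\in\mathcal Q$ the product $\prod t_{ij}^{q_{ij}}$ is constant, so $\zeta\in L$.

Put $c_{ij}=\sigma''(z_{ij})$ if this element of $K$ is nonzero, and $c_{ij}=1$ otherwise. In the latter case $z_{ij}=0$, so $\zeta_{ij}=0$ for all $\zeta\in L$. The matrices $C_j=\xi^\T\diag(c_j)$ have rank $d$. Differentiating \eqref{eq:basic} shows that $\cT$ lies in the kernel of
\[
\Lambda:L\times K^{n\times d}\to(K^d)^p,\qquad
\Lambda(\zeta,\eta)=\big(C_j\zeta_j+\eta^\T\sigma'(z_j)\big)_j .
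\]
Call $U$ \emph{good} if all $C_jU$ are invertible. Good matrices exist because each $\det(C_jU)$ is a nonzero polynomial in $U$. For good $U$, the map
\begin{equation}\label{eq:inj}
L(U)\to\operatorname{im}\Lambda,\qquad u\mapsto\Lambda\big((Uu_j)_j,0\big)=(C_jUu_j)_j
\end{equation}
is injective. Hence $\rank\Lambda\ge\ell$, and
\begin{equation}\label{eq:chain2}
\td F_0=\dim\cT\le\dim\ker\Lambda\le N+nd-\ell .
\end{equation}
Together, \eqref{eq:chain1} and \eqref{eq:chain2} force equality throughout. Thus
\begin{equation}\label{eq:equal}
\cT=\ker\Lambda,\qquad \td(F_1/F_0)=n-\rho,
\end{equation}
and \eqref{eq:inj} is bijective for every good $U$. In particular, $\Lambda(0,\eta)\in\Lambda(L\times\{0\})$ for all $\eta$, which gives
\begin{equation}\label{eq:eta}
\text{for every }\eta\in K^{n\times d}\text{ there is }\zeta\text{ with }(\zeta,\eta)\in\cT .
\end{equation}

\medskip\noindent
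\emph{Step 2: derivations that move one $t_j$ at a time.} Partition $\{1,\dots,p\}$ into blocks $J$ according to $\ker C_j$. If $j$ and $j'$ share a block, then $C_j$ and $C_{j'}$ have the same row space. So $\diag(c_{j'}/c_j)X=XM$ for some $d\times d$ matrix $M$, and every $x_i$ is an eigenvector of $M^\T$. Since $n\geq d+1$ and any $d$ of the $x_i$ are independent, $M$ is scalar. Hence the vectors $c_j$ in a block are proportional, and we can write $C_j=\gamma_jC_J$ with $\gamma_j\in K^\times$.

Fix $h\in K^n$ and $0\neq\omega\in K^d$, and put $h_j=h^\T\sigma'(z_j)$. The vector $(h_j\omega)_j$ equals $\Lambda(0,h\omega^\T)$. As \eqref{eq:inj} is bijective, $\big(h_jU(C_jU)^{-1}\omega\big)_j$ lies in $L$ for every good $U$. Pairing it with $q\in\mathcal Q$ gives
\[
\sum_J\tr\big(A_JU(C_JU)^{-1}\big)=0,\qquad A_J=\omega\sum_{j\in J}\gamma_j^{-1}h_jq_j^\T .
\]
By Lemma \ref{lem:poles}, $\sum_{j\in J}\gamma_j^{-1}h_jq_j^\T\chi=0$ for all $\chi\in\ker C_J$. This holds for every $q\in\mathcal Q$, so the vector
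\begin{equation}\label{eq:block}
\zeta_j=\gamma_j^{-1}h_j\chi\quad(j\in J),\qquad \zeta_j=0\quad(j\notin J)
\end{equation}
lies in $L$. Also $\Lambda(\zeta,0)=0$, so $(\zeta,0)\in\cT$.

Let $I\subseteq\{1,\dots,p\}$ be such that the vectors $\sigma'(z_j)$, $j\in I$, are linearly independent. We claim that the entries of the $t_j$, $j\in I$, are algebraically independent. Prescribe any vectors $\zeta_j^0\in K^n$ for $j\in I$. Choose $\eta$ with $\eta^\T\sigma'(z_j)=-C_j\zeta_j^0$ for $j\in I$, and take $(\zeta,\eta)\in\cT$ by \eqref{eq:eta}. Then $\zeta_j^0-\zeta_j\in\ker C_j$ for $j\in I$. We remove these differences one at a time by adding vectors \eqref{eq:block}, with $h$ running through a family dual to $(\sigma'(z_j))_{j\in I}$. So derivations take arbitrary values on these entries, and the claim follows.

Taking $I=\{j\}$ shows that the entries of each $t_j$ are algebraically independent. In particular $c_j=\sigma''(z_j)$.

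Now suppose that $j\neq j'$ share a block. Then $\sigma''(z_j)$ and $\sigma''(z_{j'})$ are proportional. Since $n\ge2$, this is a nontrivial algebraic relation between the entries of $t_j$ and $t_{j'}$. By the claim, $\sigma'(z_{j'})=\mu\sigma'(z_j)$ for some $\mu\in K^\times$.
\begin{itemize}
\item If $\sigma=\exp$, this gives $X(v_{j'}-v_j)\in K\one$. The matrix $[X,\one]$ has rank $d+1$, so $v_{j'}=v_j$.
\item If $\sigma=b+\tanh$, then $\sigma''/\sigma'=-2\tanh$, so $\tanh z_{j'}=\lambda\tanh z_j$ for some $\lambda\in K$. With $\tau_i=\tanh z_{ij}$ we get $1-\lambda^2\tau_i^2=\mu(1-\tau_i^2)$ for all $i$. As $\tau_1^2\neq\tau_2^2$, it follows that $\lambda^2=\mu=1$. Hence $v_{j'}=\pm v_j$.
\end{itemize}
Both conclusions contradict inequivalence. So every block is a singleton, and \eqref{eq:block} yields
\begin{equation}\label{eq:single}
\Big(\bigoplus_{j=1}^p\ker C_j\Big)\times\{0\}\subseteq\cT .
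\end{equation}

\medskip\noindent
\emph{Step 3: the rows of $S$ are independent.} We construct, for each $j$, a derivation $D_j:F_0\to F_0$ that kills $\xi$ and all $t_{j'}$ with $j'\neq j$, and satisfies
\begin{equation}\label{eq:Dj}
e^\T D_j\sigma(z_j)\neq0 .
\end{equation}
By \eqref{eq:single} we only need to choose $\zeta_j\in\ker C_j$ with entries in $F_0$.

Let $\sigma=\exp$. Since $\one$ is not in the column space of $X$, the vector $e$ is not in the column space of $\xi$. The space $\ker\xi^\T$ is defined over $F_0$, so it contains a vector $\chi\in F_0^n$ with $e^\T\chi\neq0$. Take $\zeta_{ij}=\chi_i/t_{ij}$. Then $C_j\zeta_j=0$ and $D_j\sigma(z_j)=\chi$.

Let $\sigma=b+\tanh$. Take $\zeta_{ij}=\sigma'(z_{ij})/\sigma''(z_{ij})$, which lies in $\ker C_j$ by \eqref{eq:basic}. Suppose that \eqref{eq:Dj} fails. Then $D_j\sigma(z_j)$ lies in the row space $W\subseteq F_0^n$ of $S$. Otherwise $e$ would satisfy $\rho+1$ independent linear equations over $F_0$, contrary to \eqref{eq:equal}. As $D_j$ kills the other rows, $W$ is stable under $D_j$. So it contains $D_j^\nu\sigma(z_j)$ for all $\nu\ge1$.

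With $\tau_i=\tanh z_{ij}$ we have $D_j\tau_i=\frac12(\tau_i-\tau_i^{-1})$. Induction gives
\[
D_j^\nu\tau_i=(\tau_i-\tau_i^{-1})P_\nu(\tau_i^{-2}),\qquad
P_1=\tfrac12,\quad P_{\nu+1}(s)=\tfrac12(1+s)P_\nu(s)+s(s-1)P_\nu'(s).
\]
The polynomial $P_\nu$ has degree exactly $\nu-1$. The elements $\tau_i^{-2}$ are distinct and different from $1$. By the Vandermonde determinant, the vectors $D_j^\nu\sigma(z_j)$ with $1\le\nu\le n$ span $F_0^n$. This is impossible, because $W$ is orthogonal to $e\neq0$. So \eqref{eq:Dj} holds.

Now take a linear relation over $F_0$ among the rows of $S$, with coefficient $\lambda_j$ on $\sigma(z_j)$. Apply $D_j$ and pair with $e$. Since $Se=0$, we get $\lambda_j\,e^\T D_j\sigma(z_j)=0$. Thus every $\lambda_j$ vanishes, and then so does the coefficient of $\one$. Hence $\rho=p+\beta$.

\medskip\noindent
\emph{Step 4: the singular points are nondegenerate.} It suffices to treat $v_1$. Let $\mathcal H\subseteq K^n$ be the hyperplane orthogonal to $\sigma'(z_1)$. It contains the columns of $\xi$. Let $\eta\in K^{n\times d}$ be any matrix with columns in $\mathcal H$. By \eqref{eq:eta} there is $D=(\zeta,\eta)\in\cT$, and then $C_1\zeta_1=0$. By \eqref{eq:single} we may assume $\zeta_1=0$. Adding multiples of $D_2,\dots,D_p$ and using \eqref{eq:Dj}, we may also assume $(DS)e=0$.

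Choose $n-\rho$ coordinates of $e$ that are free variables for the system $Se=0$. They generate $F_1$ over $F_0$, and they are algebraically independent over $F_0$ by \eqref{eq:equal}. Extend $D$ to $F_1$ by killing them. Then $S\,De=0$ and the free coordinates of $De$ vanish, so $De=0$.

Thus $D$ kills the field $F_2=\R(e,t_1)$ and sends $\xi$ to $\eta$. The first $n-1$ rows of $\eta$ are arbitrary. So the entries of the first $n-1$ rows of $\xi$ are algebraically independent over $F_2$. The equation of $\mathcal H$ determines the last row linearly over $F_2$. Consequently, a polynomial over $F_2$ that vanishes at $\xi$ vanishes at every matrix with columns in $\mathcal H$.

We have $B(v_1)=\xi^\T\Delta\xi$, where $\Delta=\diag(\sigma''(z_{i1})/e_i)$ is invertible and defined over $F_2$. If $\det B(v_1)=0$, then $\det(\eta^\T\Delta\eta)=0$ for all such $\eta$. The form $\Delta$ then has rank less than $d$ on $\mathcal H$.

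A nondegenerate form on $K^n$ has rank at least $n-2$ on any hyperplane. This is a contradiction for $\sigma=\exp$, where $n-2\ge d$. For $\sigma=b+\tanh$,
\[
\sigma'(z_1)^\T\Delta^{-1}\sigma'(z_1)=\sum_ie_i\frac{\sigma'(z_{i1})^2}{\sigma''(z_{i1})}=e^\T D_1\sigma(z_1)\neq0 .
\]
So the $\Delta$-orthogonal complement of $\mathcal H$ is not contained in $\mathcal H$, and the form has rank $n-1\ge d$ on $\mathcal H$. This is again a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:nodal}}\label{app:nodal}

We first prove that residuals give regular pairs, separately for (a) and (b). The remaining conditions then follow from Sard's theorem.

\medskip\noindent
\emph{Regularity in case (a).} Rescaling the argument and the value of $\sigma$ does not affect regularity. So we may take $\sigma=\exp$ or $\sigma=b+\tanh$.

If $(X,e)$ is not regular, there are pairwise inequivalent $v_1,\dots,v_p\in\cS$, with $1\le p\le n+1$, such that the vectors $\Phi(v_j)$ and $\beta\one$ span $E$ and
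\begin{equation}\label{eq:defect}
\dim E<p+\beta\qquad\text{or}\qquad\det B(v_1)=0 .
\end{equation}
Indeed, if $\cS$ has at most $n+1$ classes, take one point from each. Otherwise enlarge a spanning list to $n+1$ inequivalent points. Conversely, such a list rules out regularity. So the set $Z_\rho$ of non-regular pairs with $\dim E=\rho$ and all $e_i\neq0$ is definable.

Select the lists definably. Split $Z_\rho$ into analytic cells, with $X$ as the first block of coordinates, on which the $v_j$ are analytic and $p$, $\beta$ and the alternative in \eqref{eq:defect} are constant. By Proposition \ref{prop:core}, no cell has both an open projection to $\R^{n\times d}$ and fibers of dimension at least $n-\rho$. Therefore
\begin{equation}\label{eq:fiber}
\dim\{e:(X,e)\in Z_\rho\}<n-\rho\qquad\text{for almost every }X .
\end{equation}
This holds for every sample size. For almost every $X$ it thus holds for all $\rho$ and all submatrices $X_I$ formed by a nonempty set $I$ of rows. Fix such an $X$.

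Let $e$ have support $I$, with $|I|=s$. The pairs $(X,e)$ and $(X_I,e_I)$ have the same $\phi$ and $\beta$. The space $E_I$ of the second pair is the coordinate projection of $E$. Hence $(X,e)$ is regular whenever $(X_I,e_I)$ is, and $\dim E\le\dim E_I+n-s$. By \eqref{eq:fiber}, the non-regular $e$ with support $I$ and $\dim E_I=\rho$ form a set of dimension less than $s-\rho$.

By \eqref{eq:crit}, the residual of a critical point satisfies $y\in E-e$. The vectors $y$ obtained in this way from the set just described have dimension less than
\[
(s-\rho)+(\rho+n-s)=n .
\]
Take the union over $I$ and $\rho$. It follows that, outside a definable null set of data, every critical function has a regular pair.

\medskip\noindent
\emph{Regularity in case (b).} We use a dimension count in the manner of \cite{Sontag}.

\begin{lemma}\label{lem:count}
Let $\Omega\subseteq\R^s$ be semialgebraic of dimension $P<n$. Let $f_\lambda(x)\in\R$ and $F_\lambda(x)\in\R^{P'}$ be analytic in $(\lambda,x)\in\R^s\times\R^d$. Suppose that, for each $\lambda\in\Omega$, the components of $F_\lambda$ are linearly independent functions. Then for almost every data set, any $\lambda\in\Omega$ with
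\[
\sum_i\big(f_\lambda(x_i)-y_i\big)F_\lambda(x_i)=0
\]
has the property that the vectors $F_\lambda(x_i)$ span $\R^{P'}$. If $P'>P$, then for almost every data set there is no such $\lambda$.
\end{lemma}
\begin{proof}
We work in a countable family of compact boxes, where all sets are definable. Consider the triples $(\lambda,X,e)$ with $\sum_ie_iF_\lambda(x_i)=0$ for which the vectors $F_\lambda(x_i)$ have rank $\rho$. Given $(\lambda,X)$, the vector $e$ ranges over a space of dimension $n-\rho$.

Suppose $\rho<P'$. Fix $\lambda$ and $\rho$ inputs whose vectors form a basis of the span. Each other input then lies in a proper analytic subset of $\R^d$. So the triples have dimension at most $P+nd-(n-\rho)+(n-\rho)<nd+n$. If instead $\rho=P'>P$, they have dimension at most $P+nd+n-P'<nd+n$. In both cases their image under $(\lambda,X,e)\mapsto\big(X,(f_\lambda(x_i)-e_i)_i\big)$ is null.
\end{proof}

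Let $f$ be critical with $(d+1)(r+1)<n$. Grouping the active neurons of a critical representation gives $f(x)=\sum_{j=1}^q\alpha_j\sigma(v_j^\T x)+c$. Here the $\alpha_j$ are nonzero and the $v_j\in\cS\setminus\{0\}$ are pairwise inequivalent. Lemma \ref{lem:indep} gives $q\le r$. A nonzero $c$ can come only from an active neuron at $0$ with $\sigma(0)\ne0$, or from opposite active neurons in type S with $b\neq0$. Either forces $\one^\T e=0$.

Take $\lambda=(\alpha_j,v_j)_j$, and let $F_\lambda$ list the functions $\sigma(v_j^\T x)$ and the components of $x\sigma'(v_j^\T x)$. If $\one^\T e=0$, add the parameter $c$ and the function $1$. Then $P'=P$ and $\sum_ie_iF_\lambda(x_i)=0$. We apply Lemma \ref{lem:count} to this family and to three separate enlargements of it. In each case Lemma \ref{lem:indep} gives the required independence, and the parameter set has dimension at most $(d+1)(q+1)<n$.
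\begin{itemize}
\item The family itself shows that the $\Phi(v_j)$, together with $\one$ if $\one^\T e=0$, are independent.
\item Adding the first coordinate function of $x$ shows that $X^\T e\neq0$. Since $\nabla\phi(0)=\sigma'(0)X^\T e$, we get $0\notin\cS$.
\item Add a nonzero weight $v_0$ inequivalent to the $v_j$, and the $d+1$ functions $\sigma(v_0^\T x)$, $x\sigma'(v_0^\T x)$. This shows that $\cS$ has no further class.
\item Add a unit vector $u$ and the $d$ functions $(u^\T x)\,x\,\sigma''(v_j^\T x)$. This shows that $B(v_j)$ is invertible.
\end{itemize}
In type S we also have $B(-v_j)=-B(v_j)$. Only finitely many families are involved, so for almost every data set all such $f$ have regular pairs.

\medskip\noindent
\emph{From regular to nodal.} Fix $p\ge0$ and $\beta\in\{0,1\}$ with $p+\beta\le n-1$. Let $\Sigma$ be the set of $(X,e,v_1,\dots,v_p)$ with $e\neq0$ that satisfy
\[
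\phi(v_j)=0,\qquad\nabla\phi(v_j)=0,\qquad\beta\one^\T e=0,
\]
such that every $B(v_j)$ is invertible and the $\Phi(v_j)$ and $\beta\one$ have rank $p+\beta$. For fixed $X$, the linearized equations are
\begin{equation}\label{eq:lin}
\Phi(v_j)^\T\dot e=0,\qquad\Phi'(v_j)^\T\dot e+B(v_j)\dot v_j=0,\qquad\beta\one^\T\dot e=0 .
\end{equation}
They have rank $(d+1)p+\beta$, so $\Sigma$ is a manifold of dimension $nd+n-p-\beta$. With the convention $c=0$ if $\beta=0$, define
\[
\Pi:\Sigma\times\R^{p+\beta}\to\R^{n\times d}\times\R^n,\qquad
\Pi(X,e,v,\alpha,c)=\Big(X,\ \sum_j\alpha_j\Phi(v_j)+c\one-e\Big).
\]
Its source and target have the same dimension. We discard the critical values of $\Pi$ and the images of the hypersurfaces $\alpha_j=0$. When $\sigma$ has type S and $\beta=1$, we also discard the images of the hypersurfaces $c=-2b\sum_{j\in J}\alpha_j$ for $J\subseteq\{1,\dots,p\}$. All these sets are null.

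For the remaining data, let $f$ be a critical function with a regular pair. By \eqref{eq:f} it gives a point of $\Pi^{-1}(X,y)$, and all $\alpha_j$ are nonzero. By Lemma \ref{lem:indep}, every representation of $f$ has an input weight equivalent to each nonzero $v_j$. The case $v_j=0$ can occur only in type A, since $B(0)=0$ in type S. Then $\sigma(0)\ne0$, and the same lemma shows that the constant $\alpha_j\sigma(0)$ requires a neuron at $0$. So the minimal width is at least $p$, and it equals $p$ if $\beta=0$.

If $\beta=1$, a representation with $p$ neurons would have the form
\[
\sum_{j\notin J}\alpha_j\sigma(v_j^\T x)-\sum_{j\in J}\alpha_j\sigma(-v_j^\T x).
\]
This forces $c=-2b\sum_{j\in J}\alpha_j$, which was excluded. Since $\sigma(0)=b\ne0$, one more neuron suffices. In all cases the minimal width is $p+\beta=\dim E$.

Suppose that $\dot e\in E^\perp$ and $G\dot e\in E$. Put $\dot X=0$ and $\dot v_j=-B(v_j)^{-1}\Phi'(v_j)^\T\dot e$, which solves \eqref{eq:lin}. The corresponding variation of $y$ is
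\[
\sum_j\dot\alpha_j\Phi(v_j)+\dot c\one-G\dot e,
\]
and it vanishes for a suitable $(\dot\alpha,\dot c)$. Since $d\Pi$ is injective, $\dot e=0$. So $G$ is nondegenerate on $E^\perp$, and $f$ is nodal.

For a classical activation all discarded sets are definable, so the closure of their union is null. Over a regular value, the fiber of $\Pi$ is discrete. By o-minimality its size is bounded independently of the data. Summing over $p$ and $\beta$ bounds the number of critical functions. \qed

\subsection{Proof of Theorem \ref{thm:geometry}}\label{app:geometry}

Since $E\subseteq e^\perp$, we have $r=\dim E\le n-1$.

(a) The first assertion follows from $\alpha_j\neq0$ and Lemma \ref{lem:indep}, as in the preceding proof. The local descriptions are the Morse lemma and the implicit function theorem. If $\phi$ does not change sign, every zero is an extremum, so $\cM=\cS$. If it changes sign, $\cM$ disconnects $\R^d$. For $d\ge2$ it then has a point outside the finite set $\cS$, and for $d=1$ it is nonempty and discrete. In both cases $\dim\cM=d-1$.

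(b) A point of $\cB_{A,\pi}$ has residual $e$, so it is critical by \eqref{eq:crit}. It represents $f$ by \eqref{eq:f}.

Conversely, let $\theta\in\cC_f(m)$. Let $A$ be its set of active neurons, and put $\pi(k)=w_k\in\cS$. Suppose that the vectors $\Phi(w_k)$, $k\in A$, do not span $E$. Then $y+e$ is a combination of fewer than $r$ of them. By \eqref{eq:f}, the corresponding network represents $f$, contradicting minimality. So they span $E$, and $\theta\in\cB_{A,\pi}$.

The linear system for $(a_k)_{k\in A}$ has rank $r$, which gives the isometry. For $r\ge1$, every $l$ from $0$ to $m-r$ occurs. Maximizing $m-r-l+l\dim\cM$ gives the dimension.

(c) The sets $\cC_f(m)$ are closed, pairwise disjoint and finite in number. They cover the critical points of positive loss. The loss is therefore finitely valued on the critical set, so it is constant along any path of critical points. \qed

\subsection{Proof of Theorem \ref{thm:hessian}}\label{app:hessian}

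For a tangent vector $\dot\theta$ put $\dot g=\sum_k\big(\dot a_k\Phi(w_k)+a_k\Phi'(w_k)\dot w_k\big)$. Half the Hessian form is
\[
Q(\dot\theta)=|\dot g|^2+\sum_k\Big(2\dot a_k\nabla\phi(w_k)^\T\dot w_k+a_k\dot w_k^\T B(w_k)\dot w_k\Big).
\]
Introduce $\eta\in\R^n$ and set $\widetilde Q(\dot\theta,\eta)=Q(\dot\theta)-|\eta-\dot g|^2$. This form has index $\ind Q+n$ and the same nullity as $Q$. It is obtained from $Q$ by replacing $|\dot g|^2$ with $2\eta^\T\dot g-|\eta|^2$. We split off the neurons one by one through invertible changes of variables.
\begin{itemize}
\item An inactive neuron outside $\cS$ contributes $2\dot a_k\big(\nabla\phi(w_k)^\T\dot w_k+\eta^\T\Phi(w_k)\big)$. As $\nabla\phi(w_k)\neq0$, the bracket can replace one coordinate of $\dot w_k$. We get one positive, one negative and $d-1$ null directions.
\item An inactive neuron in $\cS$ contributes $2\dot a_k\eta^\T\Phi(w_k)$. The variable $\dot w_k$ gives $d$ null directions.
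\item For an active neuron put $u_k=\dot w_k+B(w_k)^{-1}\Phi'(w_k)^\T\eta$. Its contribution is
\[
2\dot a_k\eta^\T\Phi(w_k)+a_ku_k^\T B(w_k)u_k-a_k\eta^\T H(w_k)\eta .
\]
The middle term splits off as a nondegenerate form.
\end{itemize}
The coefficient $\alpha_j$ is the sum of the output weights at $v_j$, minus the sum of those at $-v_j$ in type S. Since $H$ is odd in type S, $\sum_{k\text{ active}}a_kH(w_k)=G-I_n$. The remaining form is therefore
\[
2\eta^\T\mu-\eta^\T G\eta,\qquad \mu=\sum_{k:\,w_k\in\cS}\dot a_k\Phi(w_k).
\]
These $m-l_1$ variables $\dot a_k$ map onto $E$, by the proof of Theorem \ref{thm:geometry}(b). They give $m-l_1-r$ null directions.

Write $\eta=\eta_1+\eta_2$ with $\eta_1\in E$ and $\eta_2\in E^\perp$. Translating $\mu$ by a linear function of $\eta$ absorbs the terms containing $\eta_1$ and leaves $2\eta_1^\T\mu-\eta_2^\T G\eta_2$. This form is nondegenerate, of index $r+(n-r-\kappa_f)$. Adding the contributions and subtracting $n$ from the index proves \eqref{eq:index} and \eqref{eq:null}.

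Suppose $l_2=0$, and let $A$ be the set of active neurons. Near $\theta$, the branch $\cB_{A,\pi}$ is a manifold of critical points whose dimension is the nullity \eqref{eq:null}. Choose a maximal set of components of $\nabla R_m$ with independent differentials at $\theta$. Their common zero set is locally a manifold of the same dimension, and it contains the critical set. So the two manifolds agree near $\theta$, and $R_m$ is Morse--Bott there. If the index is also zero, the Hessian is positive definite normal to a critical manifold on which $R_m$ is constant. Hence $\theta$ is a local minimum, which proves (b).

If $l_1>0$, restrict $Q$ to an inactive neuron outside $\cS$. The restriction is the indefinite form $\dot a_k^2|\Phi(w_k)|^2+2\dot a_k\nabla\phi(w_k)^\T\dot w_k$. If $l_1=0$, then $w_1\in\cS$, and regularity gives $\partial_{a_1}^2R_m=2|\Phi(w_1)|^2>0$. So a positive eigenvalue always exists, and (a) follows.

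For (c) we use the argument of \cite[Proposition 5.2]{ZZL}. Move the input weight of an inactive neuron slightly off $\cM$. The loss is unchanged, and the new point is not critical. So there are points of larger and of smaller loss arbitrarily close to $\theta$. \qed

\subsection{Proof of Proposition \ref{prop:exist}}\label{app:exist}

Write $w=(s_1,\dots,s_d)$ and $P(t)=\prod_{i=1}^q(t-i)$. Expand
\[
\exp(s_1)\Big[P(\exp s_1)P(\exp s_2)+\sum_{\nu=3}^d(\exp s_\nu-1)^2\Big]=\sum_{i=1}^{n_0}c_ih_i(w),\qquad h_i(w)=\exp(w^\T x_i).
\]
There are $n_0=(q+1)^2+2d-4\le n-1$ exponents $x_i$, with first coordinates in $[1,q+1]$. At the $q^2$ points $(\log i,\log j,0,\dots,0)$, $1\le i,j\le q$, this function and its gradient vanish, and its Hessian is invertible. The vectors $(h_i(w))_i$ at these points are independent, because they contain a tensor product of Vandermonde matrices. Choose $r$ of the points and call them $v_1,\dots,v_r$.

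We claim that for each classical activation there is a pair $(X,e)$ with $r$ points of $\cS$ at which $B$ is invertible and whose vectors $\Phi$ are independent. For $\sigma=\exp$, take $e_i=c_i$ and add arbitrary inputs with $e_i=0$.

The other two activations are, up to rescaling, the logistic function plus a constant. Put $u=(1,0,\dots,0)$ and add the input $x_0=(q+2)u$. As $T\to\infty$, the functions
\[
h_{i,T}(w)=\exp(Tu^\T x_i)\Big[\sigma\big((w-Tu)^\T x_i\big)-\sigma\big((w-Tu)^\T x_0\big)\Big]
\]
converge to $h_i$ in $C^2$ on compact sets. The map
\[
(c,v_1,\dots,v_r)\mapsto\Big(\sum_ic_ih_i(v_j),\ \sum_ic_i\nabla h_i(v_j)\Big)_{j=1}^r
\]
vanishes at the chosen point and is a submersion there, as in \eqref{eq:lin}. So for large $T$, the map with $h_{i,T}$ in place of $h_i$ has a nearby zero. The invertibility and independence conditions persist. After translating $w$, the function $\sum_ic_ih_{i,T}$ has the form $\phi$ for the inputs $x_0,\dots,x_{n_0}$. Adding inputs with $e_i=0$ proves the claim.

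Call the resulting singular points $v_1,\dots,v_r$ again. Put $y=\varepsilon\sum_j\Phi(v_j)-e$ and $\theta=(\varepsilon,v_j)_{j=1}^r$. Then $\theta$ is a critical point of $R_r$ with positive loss. For small $\varepsilon>0$, the matrix $I_n+\varepsilon\sum_jH(v_j)$ is positive definite. The computation in Appendix \ref{app:hessian}, with $E$ replaced by the span of the $\Phi(v_j)$, shows that $\theta$ is nondegenerate.

By the implicit function theorem, all nearby data have a nondegenerate critical point of $R_r$ with positive loss and no inactive neuron. Intersect this neighborhood with the open set of Theorem \ref{thm:nodal}(a). There the output function is nodal, and \eqref{eq:null} shows that its minimal width is $r$. \qed

\end{document}
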